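# A greedy proof of source-channel equivalence for finite-alphabet stationary sources with common randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider all channels that reproduce an i.i.d. source to within an additive distortion $D$ with probability tending to one, the alphabets being finite. Agarwal, Sahai and Mitter showed that, given common randomness, the compound capacity of this set equals the operational rate-distortion function. A short self-contained proof is given here. Distortion balls are deleted greedily from the source space, and the channel codewords are drawn from what is left. *No types, typical sequences, information measures or earlier coding theorems are used.* The same proof covers every stationary finite-alphabet source, ergodic or not.

## I. INTRODUCTION

A channel that carries bits faster than the rate-distortion function $R_X(D)$ can carry the source $X$ to within distortion $D$. This goes back to Shannon [1]. Agarwal, Sahai and Mitter [2], [3] reversed the implication. For finite alphabets and an i.i.d. source, one random code carries bits at any given rate below $R_X(D)$ over *every* channel that reproduces the source to within distortion $D$ with probability tending to one. No rate above $R_X(D)$ can be guaranteed. This is Theorem 3.1 of [3], and the present paper asks how little is needed to prove it.

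Earlier proofs follow two routes. The first [2], [4] decodes among typical codewords and bounds the error by the method of types. It then needs the continuity of the mutual-information formula for $R_X(D)$ in the source distribution. It also needs Shannon's rate-distortion theorem to identify that formula with the operational quantity.

The second route is operational. As outlined in [3], it compares a random channel code with a random constant-composition source code and finds that they have a common threshold. The detailed versions [5], [6] use permutation symmetry to make this comparison exact for a source that is uniform on one type class. They assume that good source codes along a subsequence of block lengths give the same rate-distortion function as good codes at all large lengths. For that condition, and for the perturbation argument that reaches i.i.d. sources, they refer to [7, Ch. 5]. Beyond i.i.d. sources, an extension to many stationary ergodic sources was conjectured in [5]. The $\psi$-mixing case was treated in [8] by a reduction to the i.i.d. case.

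Both routes draw channel codewords from the source distribution, and must then work out how likely a wrong codeword is to fall in a distortion ball. Here the codeword distribution is chosen so that this probability is small *by construction*. Delete heavy balls one at a time until none remains. The deleted balls form a source code. If its rate is below $R_X(D)$, it leaves a set of non-negligible probability uncovered, and the codewords are drawn from that set. One union bound then analyzes the code. A single use of Markov's inequality settles the question of block lengths. There is no random source code, no threshold to match, and no passage between neighboring types.

The individual devices are old. Greedy covering is classical (e.g. [9]), and building a code until it cannot be extended is Feinstein's idea [10]. Csiszár and Körner [11] obtain source codes from maximal channel codes, which is the opposite direction to the one taken here. The uncovered set is analogous to Impagliazzo's hard-core set [12]. Conditioning on a set of non-vanishing probability is familiar from change-of-measure converses (e.g. [13]). Concatenating short codes and repairing their failures is standard in source coding. The contribution is the way these combine in the achievability proof. The converse and the deduction of separation are the arguments of [3], written out in full.

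Section II fixes the definitions. Section III proves the theorem for all stationary sources on finite alphabets, and Section IV derives universal separation under the same assumptions.

## II. NOTATION AND DEFINITIONS

**Source and distortion:** The alphabets $\mathcal X$ and $\mathcal Y$ are finite. The source $X=(X_1,X_2,\dots)$ is a stationary process on $\mathcal X$. The setting of [3] is the case where it is i.i.d. The law of $X^n=(X_1,\dots,X_n)$ is written $P$, the block length being understood. Fix any function $d:\mathcal X\times\mathcal Y\to[0,\infty)$ and any $D\ge 0$. Put $d_n(x,y)=\sum_{i=1}^n d(x_i,y_i)$. The *ball* of $y\in\mathcal Y^n$ is

$$B(y)=\{x\in\mathcal X^n : d_n(x,y)\le nD\}.$$

**Channel model:** A channel $c$ is an arbitrary sequence of transition matrices $c^n$ from $\mathcal X^n$ to $\mathcal Y^n$, as in [14]. Its excess-distortion probability is

$$\delta_n(c)=\sum_{x,y:\ x\notin B(y)}P(x)\,c^n(y\mid x).$$

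*Definition 2.1 ($\mathcal C_{X,D}$):* The set $\mathcal C_{X,D}$ consists of all channels $c$ with $\delta_n(c)\to0$. The convergence need not be uniform in $c$.

**Random codes and universal capacity:** A rate-$R$ code of length $n$ has $\lfloor 2^{nR}\rfloor$ messages. A *random code*, called an sc-encoder-decoder in [3], is a random choice of a deterministic encoder and decoder. The choice is known at both ends and is independent of the message and of the channel noise.

A rate $R\ge0$ is *achievable* over a set $\mathcal A$ of channels if one sequence of rate-$R$ random codes has error probability tending to zero on each $c\in\mathcal A$, the message being uniform. The supremum of the achievable rates is $C_{sc}(\mathcal A)$.

**Source codes and the operational rate-distortion function:** A rate-$R$ source code is a map $f:\mathcal X^n\to\mathcal Y^n$ with at most $2^{nR}$ values. Let $\varepsilon_n(R)$ be the minimum of $\Pr\big(d_n(X^n,f(X^n))>nD\big)$ over such maps. Equivalently, *$\varepsilon_n(R)$ is the least probability that at most $2^{nR}$ balls can leave uncovered.* It is non-increasing in $R$. Define

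$$R_X(D)=\inf\{R\ge0:\ \varepsilon_n(R)\to0\},\qquad \inf\emptyset=\infty .$$

## III. $C_{sc}(\mathcal C_{X,D})=R_X(D)$: A CHANNEL CODE FROM WHAT A SOURCE CODE LEAVES UNCOVERED

*Theorem 3.1:* For finite alphabets, any stationary source (in particular any i.i.d. source), any additive distortion measure as above and any $D\ge0$,

$$C_{sc}(\mathcal C_{X,D})=R_X(D).$$

Proof: If $\varepsilon_n(T)\to0$, the optimal rate-$T$ source codes form a deterministic channel in $\mathcal C_{X,D}$. So if $\mathcal C_{X,D}$ is empty, then $R_X(D)=\infty$. Every rate is then vacuously achievable, and the two sides agree. Assume from now on that $\mathcal C_{X,D}$ is not empty. There are three steps:

- Counting the outputs of a source code gives $C_{sc}(\mathcal C_{X,D})\le R_X(D)$.
- The set left uncovered by a greedy source code supports a good channel code, provided its probability is not small.
- Below rate $R_X(D)$, that probability is bounded away from zero.

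**Step 1: The converse.** Suppose $\varepsilon_n(T)\to0$, and use the deterministic channel just described. It has at most $2^{nT}$ outputs, so each realization of a random code decodes at most $2^{nT}$ messages correctly. At rate $R>T$, the probability of correct decoding is therefore at most $2^{nT}/\lfloor2^{nR}\rfloor\to0$. Hence $C_{sc}(\mathcal C_{X,D})\le T$. Take the infimum over $T$.

**Step 2: The code.** Let $0\le R<S<R_X(D)$, and fix $n$.

*Greedy deletion:* Start with $U=\mathcal X^n$. As long as some $y$ has $P(U\cap B(y))>2^{-nS}$, replace $U$ by $U\setminus B(y)$. Each deletion removes probability greater than $2^{-nS}$, so fewer than $2^{nS}$ balls are deleted. The final set satisfies

$$P(U)\ge\varepsilon_n(S),\qquad P(U\cap B(y))\le2^{-nS}\quad\text{for all }y\in\mathcal Y^n. \tag{1}$$

Step 3 shows, without using this construction, that

$$\eta:=\inf_{m\ge1}\varepsilon_m(S)>0. \tag{2}$$

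In particular $P(U)\ge\eta$.

*Codebook:* Draw $\lfloor2^{nR}\rfloor$ codewords independently from $Q=P(\,\cdot\mid U)$.

*Decoding:* On receiving $y$, output the first message whose codeword lies in $B(y)$, or message 1 if there is none.

*Error analysis:* Fix a channel $c$ and a message, and let $Y^n$ be the received word. An error requires one of two events.

- The transmitted codeword lies outside $B(Y^n)$. Since $Q(x)\le P(x)/\eta$ for every $x$, this has probability at most $\delta_n(c)/\eta$.
- The codeword of another message lies in $B(Y^n)$. Each such codeword is independent of $Y^n$, so by (1) it lies there with probability at most $2^{-nS}/\eta$.

The union bound gives

$$\Pr(\text{error})\le\frac{\delta_n(c)+2^{-n(S-R)}}{\eta}. \tag{3}$$

The code does not depend on $c$, and the right side tends to zero for every $c\in\mathcal C_{X,D}$. Rate 0 is always achievable, so $C_{sc}(\mathcal C_{X,D})\ge R_X(D)$ follows once (2) is proved.

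**Step 3: Proof of (2).** The point is that a good source code of one length gives good codes of all large lengths, at a slightly higher rate.

Fix $T$ with $S<T<R_X(D)$. Let $\Delta=\max d$, and choose $\gamma>0$ such that unequal values of $d$ differ by at least $\gamma$. Choose $\theta\in(0,1)$ so small that $(e|\mathcal Y|/\theta)^\theta<2^{T-S}$, and put $t=\lfloor\theta n\rfloor$. For large $n$, the number of words of $\mathcal Y^n$ that differ from a given word in at most $t$ positions is at most

$$\binom nt|\mathcal Y|^t\le\left(\frac{en|\mathcal Y|}{t}\right)^{t}\le2^{n(T-S)}. \tag{4}$$

Fix any $m\ge1$, and code $X^n$ in two passes.

*Concatenate:* Apply an optimal rate-$S$ source code of length $m$ to each of the $\lfloor n/m\rfloor$ consecutive blocks of $X^n$. Fill the remaining positions with a fixed letter. The resulting word $V$ takes at most $2^{nS}$ values. Let $F$ be the number of these blocks whose distortion exceeds $mD$. Each such block costs at most $m\Delta$, and so does the remainder. By stationarity, each block fails with probability $\varepsilon_m(S)$. Thus

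$$d_n(X^n,V)\le nD+m\Delta(F+1),\qquad \mathbb E F\le\frac nm\,\varepsilon_m(S). \tag{5}$$

*Repair:* Call position $i$ improvable if $d(X_i,V_i)>\min_{b\in\mathcal Y}d(X_i,b)$. Substitute a minimizing letter at the first $t$ improvable positions, or at all of them if there are fewer. By (4), the resulting word $W$ takes at most $2^{nT}$ values. So $X^n\mapsto W$ is a rate-$T$ source code.

Suppose $d_n(X^n,W)>nD$. There are two cases.

- No improvable position remains. Then $W$ minimizes $d_n(X^n,\cdot)$, so $X^n$ lies in no ball at all. Every channel $c$ exceeds the distortion level on such an input, so this case has probability at most $\delta_n(c)$.
- Some improvable position remains. Then $t$ substitutions were made, each saving at least $\gamma$. By (5), $m\Delta(F+1)>\gamma t$.

Markov's inequality, applied to the second case, gives

$$\varepsilon_n(T)\le\delta_n(c)+\frac{\Delta\,\big(n\,\varepsilon_m(S)+m\big)}{\gamma t}.$$

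Take $c\in\mathcal C_{X,D}$ and let $n\to\infty$ with $m$ fixed:

$$\limsup_{n\to\infty}\varepsilon_n(T)\le\frac{\Delta}{\gamma\theta}\,\varepsilon_m(S).$$

The left side is positive because $T<R_X(D)$. Neither it nor $\Delta/(\gamma\theta)$ depends on $m$. This proves (2) and the theorem. ∎

*The probability of a ball is never calculated: the bound in (1) is the stopping rule. No strong converse is needed either. Conditioning on $U$ costs only the constant factor $1/\eta$, so $P(U)$ need not tend to one.*

Step 3 plays the role of the block-length condition assumed in [5], [6], and the theorem cannot hold without something of this kind. Indeed, suppose $\varepsilon_n(S)\to0$ along a subsequence. Use the optimal source codes at those lengths, and any member of $\mathcal C_{X,D}$ at the others. This channel lies in $\mathcal C_{X,D}$, and Step 1 along the subsequence gives $C_{sc}(\mathcal C_{X,D})\le S$.

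## IV. UNIVERSAL SOURCE-CHANNEL SEPARATION WITH COMMON RANDOMNESS

The separation theorem of [3] now follows, for stationary sources, by the layering argument of that paper.

**Universal lossy communication:** Let $\mathcal A$ be a set of channels with common finite input and output alphabets, which may differ from $\mathcal X$ and $\mathcal Y$. Say that $\mathcal A$ *universally communicates $X$ to within $D$* if one sequence of random encoder-decoder pairs turns every $c\in\mathcal A$ into a composite channel in $\mathcal C_{X,D}$. The composite transition matrix is averaged over the common randomness.

*Theorem 4.1:* Assume the hypotheses of Theorem 3.1, and allow common randomness.

(a) If $\mathcal A$ universally communicates $X$ to within $D$, then $C_{sc}(\mathcal A)\ge R_X(D)$.

(b) If $C_{sc}(\mathcal A)>R_X(D)$, then $\mathcal A$ universally communicates $X$ to within $D$ by means of a source code followed by a universally reliable channel code.

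These are the two implications that make up Theorem 4.1 of [3]. As there, sufficiency is not asserted when $C_{sc}(\mathcal A)=R_X(D)$.

Proof: (a) Let $0\le R<R_X(D)$. Place the rate-$R$ code of Section III around the given encoder and decoder, using independent common randomness. The result is a random code for $\mathcal A$. Each composite channel lies in $\mathcal C_{X,D}$, so by (3) the error probability tends to zero for each $c\in\mathcal A$.

(b) Choose a rate $R>R_X(D)$ that is achievable over $\mathcal A$. Then $\varepsilon_n(R)\to0$. Label the values of an optimal rate-$R$ source code by distinct integers modulo $N=\lfloor2^{nR}\rfloor$. Add to the label an independent uniform shift modulo $N$, known at both ends. Send the sum with the channel code, and subtract the shift at the receiver.

The transmitted message is uniform and independent of the channel code. So for each $c\in\mathcal A$, the label is recovered with probability tending to one. The excess-distortion probability is therefore at most $\varepsilon_n(R)+o(1)$, which tends to zero. ∎

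## V. CONCLUSION

The equivalence rests on one dichotomy. Either a ball captures much of the remaining probability and belongs in the source code, or no ball does and the remainder supports a channel code. Additivity of the distortion and stationarity of the source enter only in Step 3, where different block lengths are compared. The bound (3) holds for each message separately. It is also uniform over any set of channels that share a bound on $\delta_n(c)$.

The codewords here follow $P(\,\cdot\mid U)$ and not $P$. This is immaterial to the theorems of [3]. However, the statements about resource consumption and networks in [4], [5] use codewords with exactly the source distribution, and those statements are not claimed here. Common randomness is used freely throughout, and by [15] it cannot in general be dispensed with.
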